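# A faster fixed-parameter algorithm and conditional lower bounds for routing open shop with unit processing times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing open shop problem, $m$ machines leave a depot, process each of $n$ jobs located in the $g$ vertices of an edge-weighted graph, and return. For unit processing times, van Bevern and Pyatkin minimize the makespan in $2^{O(gm^2\log gm)}+O(mn\log n)$ time. We reduce this to $2^{O(gm\log(m+1))}+O(mn)$, and to $2^{O(gm)}$ if $n=O(g)$. Under the Exponential Time Hypothesis, an exponent of $\Omega(gm)$ is necessary, even with at most one job per vertex. We also show that, for some constant $g$, the decision problem with unit processing times is NEXP-complete when all numbers, including $m$, are binary. Unless EXP = NEXP, it is not fixed-parameter tractable parameterized by $g$ alone, even in the standard encoding.

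**Keywords** routing · open shop · setup times · fixed-parameter algorithm · Exponential Time Hypothesis

## 1 Introduction

In the open shop problem of Gonzalez and Sahni (1976), each of the jobs $J_1,\dots,J_n$ needs one operation on each of the machines $M_1,\dots,M_m$. The operations may be executed in any order, but two operations sharing a job or a machine must not overlap. Averbakh et al. (2006) placed the jobs in a transportation network, through which the machines have to travel. The travel times can also be read as sequence-dependent batch setup times.

We study the case of unit execution times, ROS-UET. Throughout, $\mathbb N=\{0,1,\dots\}$ and $m,n\ge1$.

**Definition 1.1 (network)** A *network* is a connected simple graph $G=(V,E)$ with $g$ vertices, positive integer edge lengths, and a *depot* $v^*\in V$. We write $d(u,v)$ for the distance between $u$ and $v$.

**Definition 1.2 (ROS-UET)** An instance consists of a network, $m$ machines, and $n$ jobs, of which $n_v$ are located in vertex $v$. A *schedule* assigns a start time in $\mathbb N$ to each job on each machine. It is *feasible with makespan at most $L$* if

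1. the $m$ start times of each job are distinct, and
2. for each machine, the start times $t_1\le\dots\le t_n$ and the locations $v_1,\dots,v_n$ of the corresponding jobs satisfy
$$t_1\ge d(v^*,v_1),\qquad t_{i+1}\ge t_i+1+d(v_i,v_{i+1}),\qquad t_n+1+d(v_n,v^*)\le L.\tag{1}$$

The task is to find a feasible schedule of minimum makespan.

This is equivalent to the usual definition with explicit routes, since machines can take shortest paths between operations.

**Earlier work.** Van Bevern and Pyatkin (2016) solve ROS-UET in
$$2^{O(gm^2\log gm)}+O(mn\log n)\tag{2}$$
time. Thus it is *fixed-parameter tractable* for the parameter $k=g+m$, that is, solvable in $f(k)\cdot|I|^{O(1)}$ time on instances $I$.

Van Bevern, Pyatkin, and Sevastyanov (2019) construct optimal schedules in $(\mathrm{poly}(|V|)+f(m,g))\cdot|I|$ time, where $I$ is compactly encoded and $g$ counts the job locations. We did not have access to the explicit form of their $f$, so our quantitative comparison is with (2). Our lower bounds apply to every algorithm.

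Mnich and van Bevern (2018, Open Problem 14) ask, in terms of batch setup times, whether the parameter $g$ alone suffices. Golovachev and Pyatkin (2020) conjecture polynomial-time solvability for two vertices at distance one, and prove makespan bounds for that case with $m=n$.

**Our results.** Let $\kappa:=2+\min\{m,n/g\}$.

- ROS-UET is solvable in $\kappa^{O(gm)}+O(mn)$ time (Theorem 4.1). This removes a factor of $m$ from the exponent in (2) and makes the time single-exponential in $g$ for fixed $m$. The second term is linear in the number of start times to be output.
- Under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(gm)$ (Theorem 6.1). In this sense our exponent is optimal for $n=O(g)$, and optimal up to a factor of $O(\log(m+1))$ in general.
- Unless EXP = NEXP, there is a constant $g_0$ such that ROS-UET on $g_0$ vertices is not solvable in polynomial time (Theorem 5.1). Under this hypothesis, the routing formulation of the question of Mnich and van Bevern has a negative answer.

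**Input encoding.** The *standard encoding* lists all $mn$ processing times and is our default. The *compact encoding* gives $m$, the numbers $n_v$, and the edge lengths in binary. As in (2), our upper bounds count arithmetic operations at unit cost.

**Organization of this work.** Section 2 replaces jobs by vertex capacities. Section 3 shows that vertices with many jobs can be served almost entirely in one stay. Section 4 presents the algorithm, and Sections 5 and 6 prove the lower bounds. Appendix A contains a network construction that both lower bounds use.

## 2 Replacing jobs by capacities

In this section, we show that it suffices to decide where and when each machine works.

**Definition 2.1 (itineraries)** An *$L$-itinerary* is a sequence of *slots* $(v_i,t_i)\in V\times\mathbb N$, $1\le i\le n$, that satisfies (1) and contains each vertex $v$ exactly $n_v$ times. A family of $m$ itineraries is *admissible* if each slot $(v,t)$ occurs in at most $n_v$ of them.

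Let $h$ be the minimum length of a closed walk through the depot and all vertices containing jobs. Every $L$-itinerary has $L\ge n+h$. On the other hand, machine $M_q$ can follow an optimal one-machine schedule with a delay of $q-1$. This gives the following bounds.

**Observation 2.2 (van Bevern and Pyatkin 2016)** The minimum makespan lies in $\{n+h,\dots,n+h+m-1\}$.

We use the theorem of König (1916): a bipartite multigraph of maximum degree at most $\Delta$ has a proper edge coloring with $\Delta$ colors. Such a coloring is computable in polynomial time. This is a standard tool for unit-time open shops (Brucker et al. 1993), and van Bevern and Pyatkin apply it to vertices with at least $m$ jobs. We apply it to all vertices.

**Lemma 2.3** *There is a feasible schedule with makespan at most $L$ if and only if there is an admissible family of $L$-itineraries.*

*Proof* Machines working in the same slot process distinct jobs, so a feasible schedule gives an admissible family.

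Conversely, fix a vertex $v$ and join each machine to each of its slots in $v$. In this bipartite graph, machines have degree $n_v$ and slots have degree at most $n_v$. Color its edges properly, using the jobs in $v$ as colors. Each machine receives each job exactly once, and no job is used twice in one slot. ∎

## 3 An upper bound on the number of early slots

Following van Bevern and Pyatkin, call a vertex $v$ *critical* if $n_v<m$. Only critical vertices can violate admissibility. Still, a machine may need to split its work in a non-critical vertex in order to reach critical vertices at suitable times. We now bound how much work has to be split off.

**Definition 3.1 (final blocks, early slots)** Consider an itinerary and a non-critical vertex $v$. The *final block* of $v$ is the longest run of slots in $v$ at consecutive times that ends with the last slot in $v$. The other slots in $v$ are *early*. Let $B:=gm^2$.

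The next proof uses a standard fact from the polynomial method (cf. Alon 1999). A polynomial of degree at most $B$ that does not vanish identically on the Boolean cube is nonzero at some point with at most $B$ ones.

**Lemma 3.2** *If there is an admissible family of $L$-itineraries, then there is one in which each itinerary has at most $B$ early slots in total.*

*Proof* We show how to replace one itinerary $X=((v_i,t_i))_{i=1}^n$ while keeping the others fixed. Doing so for each itinerary in turn proves the lemma.

For a vertex $v$ with $n_v\ge1$, call the slot $(v,t)$ *full* if $n_v$ of the other itineraries contain it. These itineraries have $(m-1)n_v$ slots in $v$, counted with multiplicity. Hence $v$ has at most $m-1$ full slots, and it has none if it is non-critical. Any $L$-itinerary avoiding the full slots can replace $X$.

Let $\mathcal E$ be the set of indices of early slots of $X$. For $e\in\mathcal E$, let $\mathrm{last}(e)$ be the index of the last slot in $v_e$. Given $y\in\{0,1\}^{\mathcal E}$, define $X(y)$ as follows. For each $e$ with $y_e=0$, cut the time unit of slot $e$ out of the machine's route and insert it directly after slot $\mathrm{last}(e)$.

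The machine follows the same walk as before and works equally long in each vertex. Thus $X(y)$ is an $L$-itinerary. A slot $i$ that is not cut out now starts at time
$$t_i(y)=t_i-\sum_{e\in\mathcal E:\ e<i\le\mathrm{last}(e)}(1-y_e).$$
All slots of a final block are shifted by the same amount, and the inserted slots extend the final blocks. So $X(y)$ has at most $\sum_e y_e$ early slots.

Slots in critical vertices are never cut out. Therefore, $X(y)$ avoids the full slots if and only if
$$P(y):=\prod_{i:\ v_i\text{ critical}}\ \ \prod_{t:\ (v_i,t)\text{ full}}\bigl(t_i(y)-t\bigr)$$
is nonzero. The degree of $P$ is at most $g(m-1)^2\le B$, and $P(1,\dots,1)\ne0$.

Make $P$ multilinear by applying $y_e^2=y_e$, which preserves its values on the cube. Choose an inclusion-minimal set $F\subseteq\mathcal E$ whose monomial $\prod_{e\in F}y_e$ has a nonzero coefficient. At the indicator vector $y$ of $F$, the value of $P$ equals this coefficient. Since $|F|\le B$, the itinerary $X(y)$ is the required replacement. ∎

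## 4 Fixed-parameter algorithm

We now prove our main algorithmic result.

**Theorem 4.1** *ROS-UET is solvable in $\kappa^{O(gm)}+O(mn)$ time, where $\kappa=2+\min\{m,n/g\}$. The minimum makespan can be computed from the compact encoding with $\kappa^{O(gm)}$ arithmetic operations.*

The algorithm builds all itineraries simultaneously, in chronological order. For each machine it remembers the amount of work done in each vertex and the next slot. Lemma 3.2 limits the possibilities for the former, and Observation 2.2 limits those for the latter.

Call a vector $x\in\prod_{v\in V}\{0,\dots,n_v\}$ *lean* if the sum of $x_v$ over all non-critical $v$ with $x_v<n_v$ is at most $B$. Let $\mathrm{rest}(x,v)$ be $n-\sum_u x_u$ plus the minimum length of a walk from $v$ to $v^*$ through all $u$ with $x_u<n_u$. Fix $L$ in the range given by Observation 2.2.

**Definition 4.2 (states, steps)** A *state* is either the symbol $\top$ or a triple $(x,v,t)$, where $x$ is lean, $x_v<n_v$, $t\in\mathbb N$, and
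$$n+h\le t+\mathrm{rest}(x,v)\le L.\tag{3}$$
Its *time* is $t$; the time of $\top$ is $\infty$. The state $(x,v,t)$ is *initial* if $x=0$ and $t\ge d(v^*,v)$.

A *step* from $(x,v,t)$ occupies the slots $(v,t),\dots,(v,t+k-1)$. Here either $k=1$, or $v$ is non-critical and $k=n_v-x_v$. Let $x'$ arise from $x$ by adding $k$ to $x_v$. The step may lead

- to any state $(x',v',t')$ with $t'\ge t+k+d(v,v')$, or
- to $\top$, if $x'_u=n_u$ for all $u$ and $t+k+d(v,v^*)\le L$.

The slots occupied by a sequence of steps from an initial state to $\top$ form an $L$-itinerary.

**Definition 4.3 (configuration graph)** A *configuration* is a multiset of $m$ states in which, for each slot $(v,t)$, at most $n_v$ members have the form $(\cdot,v,t)$. It is *initial* if all members are initial, and *final* if all are $\top$. The *configuration graph* has an arc from one configuration to another if the second arises from the first by letting one member of minimum time take a step.

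**Algorithm 4.4**

*Input:* A ROS-UET instance. *Output:* A schedule of minimum makespan.

1. Compute all distances. For all $v\in V$ and $U\subseteq V$, compute the minimum length of a walk from $v$ to $v^*$ through all of $U$.
2. For $L=n+h,\dots,n+h+m-1$:
   - (a) Build the configuration graph. // Lemma 4.5
   - (b) Search it for a path from an initial configuration to the final one. // Lemma 4.6
   - (c) If there is such a path, turn it into a schedule and return that schedule. // Lemma 4.7

We prove the three lemmas in the order in which the algorithm uses them.

**Lemma 4.5** *The configuration graph can be built in $\kappa^{O(gm)}$ time.*

*Proof* Let $Y$ be the number of lean vectors. The inequality of arithmetic and geometric means gives $Y\le\prod_v(n_v+1)\le(1+n/g)^g$.

A lean vector is also determined by its critical coordinates, the set of non-critical $v$ with $x_v=n_v$, and its remaining coordinates, which sum to at most $B$. Hence
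$$Y\le m^g\,2^g\binom{B+g}{g}\le\bigl(2\mathrm e\,m(m^2+1)\bigr)^g.$$
The two bounds show $Y=\kappa^{O(g)}$, and they also describe how to list the lean vectors within this time.

By (3), each pair $(x,v)$ allows at most $m$ values of $t$. So there are at most $gmY+1$ states and at most
$$\binom{gmY+m}{m}\le\bigl(\mathrm e(gY+1)\bigr)^m=\kappa^{O(gm)}$$
multisets of $m$ states. We list them, keep the configurations, and test each pair for an arc in time polynomial in $g$ and $m$. ∎

On a path in the configuration graph, we assign the members of the first configuration to the machines and follow their steps. Thus, a path from an initial to the final configuration *describes* a family of $m$ $L$-itineraries.

**Lemma 4.6** *Every path from an initial to the final configuration describes an admissible family. Such a path exists whenever there is an admissible family of $L$-itineraries.*

*Proof* For the first claim, consider a slot $(v,t)$. We may assume that $v$ is critical. Every machine occupying this slot then passes through a state $(\cdot,v,t)$. Consider the configuration just before the first of these machines leaves that state. All its members have time at least $t$. Since steps strictly increase time, all these machines are in states $(\cdot,v,t)$ in this configuration. Hence there are at most $n_v$ of them.

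For the second claim, take a family as in Lemma 3.2. Cut each itinerary into pieces, namely its final blocks and its remaining single slots. To a piece beginning with $(v,t)$, assign the triple $(x,v,t)$, where $x$ counts the preceding slots in each vertex.

The vector $x$ is lean, because all preceding slots in unfinished non-critical vertices are early. The remainder of the itinerary takes at least $\mathrm{rest}(x,v)$ time, which gives the upper bound in (3). Replacing this remainder by a fastest one yields a $(t+\mathrm{rest}(x,v))$-itinerary, which gives the lower bound. So the triples are states and the pieces are steps.

Now always advance a machine whose state has minimum time. By admissibility, every multiset encountered is a configuration. ∎

**Lemma 4.7** *A path as in Lemma 4.6 can be turned into a feasible schedule with makespan at most $L$ in $\kappa^{O(gm)}+O(mn)$ time.*

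*Proof* We read off the steps of each machine and treat each vertex $v$ separately. If $n_v<B+m$, the coloring in Lemma 2.3 takes time polynomial in $g$ and $m$.

Otherwise, $v$ is non-critical. The last step of each machine in $v$ starts from a lean vector, so it occupies at least $n_v-B$ consecutive slots. Let $p:=\lfloor(n_v-B)/m\rfloor$. Cut the last $pm$ slots of each machine in $v$ into $p$ runs of length $m$. Set aside $p$ groups of $m$ jobs in $v$, each numbered $0,\dots,m-1$.

At time $t$ in its $i$-th run, machine $M_q$ processes job $(t+q)\bmod m$ of the $i$-th group. Each machine thereby processes each of these jobs once, and no two machines use the same job simultaneously. This takes $O(mn_v)$ time.

There remain $n'$ jobs and $n'$ slots per machine, where $m\le B\le n'<B+m$. Each slot is used by at most $m\le n'$ machines. So the coloring in Lemma 2.3 assigns the remaining jobs in time polynomial in $g$ and $m$. ∎

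*Proof of Theorem 4.1* By Observation 2.2 and Lemmas 2.3 and 4.6, the first value of $L$ for which a path is found is the minimum makespan. Line 1 takes $O(2^gg^2)$ time using the dynamic program of Bellman (1962) and Held and Karp (1962). It provides $h$ and the walk lengths needed for $\mathrm{rest}$. Lines 2(a) and 2(b) are executed at most $m$ times and need only the compact encoding. Line 2(c) is executed once. Lemmas 4.5 and 4.7 give the stated bounds. ∎

## 5 Hardness for a constant number of vertices

In this section, we show that the parameter $m$ cannot be dropped unless EXP = NEXP.

**Theorem 5.1** *There is a constant $g_0$ such that the following holds for ROS-UET with $g_0$ vertices and at most one job per vertex.*

1. *In the compact encoding, deciding whether the minimum makespan is at most a given $L$ is NEXP-complete.*
2. *In the standard encoding, even with unary edge lengths, the problem is not solvable in polynomial time unless EXP = NEXP.*

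There is a reason for using a hypothesis stronger than P ≠ NP. If $g$ is fixed and all numbers are unary, there are only polynomially many instances of each size, up to renaming jobs. By Mahaney (1982), such a language is not NP-hard under many-one reductions unless P = NP.

Both of our lower bounds use the following intermediate problem.

**Definition 5.2 (timed tours, packings)** A *colored digraph* $\Gamma$ is a simple digraph with integer arc weights $w$, a *root* $r$, and a partition of the other nodes into $C\ge2$ *colors*. No arc joins two nodes of the same color.

A *tour* is a directed cycle $r=p_0,p_1,\dots,p_C,p_{C+1}=r$ containing exactly one node of each color. A *timed tour* additionally has integer *times* $\theta_0,\dots,\theta_{C+1}$ with
$$\theta_0=\theta_{C+1}=0\qquad\text{and}\qquad\theta_i\ge\theta_{i-1}+w(p_{i-1},p_i).$$
Two timed tours *collide* if $p_i=p'_i$ and $\theta_i=\theta'_i$ for some $i\in\{1,\dots,C\}$. A *packing* is a set of timed tours no two of which collide.

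We prove the next proposition in Appendix A.

**Proposition 5.3** *Given a colored digraph $\Gamma$ with $\nu$ non-root nodes and a binary number $\mu\ge1$, one can compute in polynomial time a number $L$ and a compactly encoded ROS-UET instance such that*

1. *$g=3\nu+1$, $m=2\mu$, and each vertex contains at most one job,*
2. *$L$ and the edge lengths are polynomially bounded in $\nu$ and $\max|w|$, and*
3. *the minimum makespan is at most $L$ if and only if $\Gamma$ has a packing of size $\mu$.*

Our digraphs use one recurring device. A *bundle* from $a$ to $b$ with index set $T$, $|T|\ge2$, consists of internally disjoint directed $a$–$b$ paths, one *lane* for each $\tau\in T$.

To *couple* two bundles with index set $T$, we introduce a new color $\chi_\tau$ for each $\tau\in T$. Into lane $\tau$ of the first bundle we insert a node of color $\chi_\tau$. Into lane $\tau$ of the second we insert one node of each color $\chi_\sigma$ with $\sigma\ne\tau$. A cycle using one lane of each bundle contains each new color exactly once if and only if the two lanes have the same index. Coupling adds equally many nodes to all lanes of a bundle.

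Unless stated otherwise, arcs have weight zero and non-root nodes have colors of their own.

We first express a problem on words. Let $T$ be an alphabet with at least two letters. Each letter $\tau$ has a nonempty integer interval $[\alpha_\tau,\beta_\tau]\subseteq[0,\mu-1]$. There are also $f$ *forbidden triples* $(\tau,\sigma,\delta)$, where $\tau\ne\sigma$ are letters and $0<\delta<\mu$. A word $u_0\dots u_{\mu-1}$ is *legal* if each $i$ lies in the interval of $u_i$ and no triple $(u_i,u_{i+\delta},\delta)$ is forbidden.

**Lemma 5.4** *From these data, in binary, one can compute in polynomial time a colored digraph that has a packing of size $\mu$ if and only if there is a legal word. Its number of nodes depends only on $|T|$ and $f$, and its weights have absolute value $O(\mu|T|)$.*

*Proof* Let $T=\{1,\dots,|T|\}$. Create nodes $z_0,\dots,z_{f+1}$. Join consecutive members of the sequence $r,z_0,\dots,z_{f+1},r$ by bundles with index set $T$, and couple consecutive bundles. There is exactly one tour for each letter, and $z_j$ has the same position on all tours.

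Put $o_{\tau,0}=o_{\tau,f+1}=0$ for all $\tau$. If the $j$-th forbidden triple is $(\tau,\sigma,\delta)$, put $o_{\tau,j}=\delta$, $o_{\sigma,j}=0$, and $o_{\eta,j}=2\mu\eta$ for every other letter $\eta$. Weight the last arcs of the lanes so that tour $\tau$ has weight $\alpha_\tau+o_{\tau,j}$ up to $z_j$ and total weight $\alpha_\tau-\beta_\tau$. If a timed version of tour $\tau$ has time $x_j+o_{\tau,j}$ at $z_j$, then
$$\alpha_\tau\le x_0\le x_1\le\dots\le x_{f+1}\le\beta_\tau.\tag{4}$$

Suppose that $u$ is legal. For each $i$, take tour $u_i$. Let its time at each non-root node be the weight up to that node plus $i-\alpha_{u_i}$, so that all $x_j$ equal $i$. Timed tours of the same letter then have different times at every non-root node. Tours of different letters share only $r$ and the nodes $z_j$. By the choice of the $o_{\tau,j}$, a collision at $z_j$ would be an occurrence of a forbidden triple. So we have a packing.

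Conversely, consider a packing of size $\mu$. Its values $x_0$ are distinct and lie in $[0,\mu-1]$, so they fill this interval. The same holds for its values $x_{f+1}$. Hence both sets of values have the same sum, and (4) forces $x_0=\dots=x_{f+1}$ on every tour. Let $u_i$ be the letter of the tour with $x_0=i$. An occurrence of the $j$-th forbidden triple would be a collision at $z_j$. Thus $u$ is legal. ∎

It remains to encode computations as legal words. The idea of fixing the local rules and passing the input only through binary lengths is known from tiling problems (Gottesman and Irani 2009). The extra difficulty here is that a forbidden triple must consist of different letters.

*Proof of Theorem 5.1* The decision problem is in NEXP, since one can guess a schedule.

By padding, there is a NEXP-complete binary language $A$ that is nondeterministically decidable in $2^{O(|z|)}$ time on input $z$. For nonempty $z$, let $x\ge2$ be the number with binary representation $1z$. Fix a nondeterministic one-tape Turing machine and a polynomial $p(x)\ge x$ such that $z\in A$ if and only if the machine, on input $1^x$, can be in its accepting state after $p(x)$ steps. We may assume that a transition is always available, that the input occupies cells $1,\dots,x$, and that the head starts in cell 1 and never enters cell 0.

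Put $\omega:=2p(x)+3$ and $\mu:=\omega(p(x)+1)$. We write a computation row by row as $c_0\dots c_{\mu-1}$, where each row lists the cells $0,\dots,\omega-1$. An *entry* $c_i$ is a tape symbol. At the head, it also contains the state and an applicable transition. Let $c_{-1}$ and $c_\mu$ be blank.

The triple $(c_{i-1},c_i,c_{i+1})$ determines the symbol of $c_{i+\omega}$ and its state, if any. We call the entries with this symbol and state the *successors* of the triple. Triples with several heads have no successors. The head never reaches the first or last column, so triples spanning two rows cause no problem. By induction on the position, a sequence of entries that starts with an initial row and obeys the successor rule is a computation.

A letter consists of a bit, a triple of entries, and the name of one of the following six intervals, which is the interval of the letter. We keep only the letters satisfying the listed restriction.

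| Interval | Restriction |
|---|---|
| $[0,0]$ | the bit is 0; the left and middle entries are blank, without head |
| $[1,1]$ | the bit is 1; the middle entry has symbol 1 and the initial state |
| $[2,x]$ | the middle entry is 1, without head |
| $[x+1,\omega-1]$ | the middle entry is blank, without head |
| $[\omega,\mu-\omega-1]$ | none |
| $[\mu-\omega,\mu-1]$ | the middle entry has no head or has the accepting state |

For letters $\tau$ and $\sigma$ with different bits, we forbid

- $(\tau,\sigma,2)$ in all cases,
- $(\tau,\sigma,1)$ unless the last two entries of $\tau$ are the first two of $\sigma$, and
- $(\tau,\sigma,\omega)$ unless the middle entry of $\sigma$ is a successor of the triple of $\tau$.

In a legal word, the first rule forces the bit in position $i$ to be $i\bmod2$. Since $\omega$ is odd, the other two rules then apply to all pairs of positions at distance 1 or $\omega$. Hence the middle entries form an accepting computation. Conversely, an accepting computation gives a legal word, with bit $i\bmod 2$ and triple $(c_{i-1},c_i,c_{i+1})$ in position $i$.

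The numbers of letters and forbidden triples do not depend on $z$. Lemma 5.4 and Proposition 5.3 therefore give, in time polynomial in $|z|$, an equivalent compactly encoded instance with a constant number $g_0$ of vertices. This proves the first statement.

All numbers in this instance are $2^{O(|z|)}$. A polynomial-time algorithm as in the second statement would thus decide $A$ in $2^{O(|z|)}$ time, which implies EXP = NEXP. ∎

## 6 A lower bound on the exponent

ETH states that, for some $\varepsilon>0$, 3-SAT on $k$ variables is not solvable in $O(2^{\varepsilon k})$ time. We show that it forces the product $gm$ into the exponent.

**Theorem 6.1** *Assume ETH. There is a constant $\gamma>0$ such that, for every fixed positive multiple $m$ of four, ROS-UET with $m$ machines is not solvable in $2^{\gamma gm}\cdot|I|^{O(1)}$ time, even with at most one job per vertex.*

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs at most three times. Its *size* $N$ is its number of literal occurrences. Under ETH, there is an $\varepsilon>0$ such that satisfiability of sparse formulas cannot be decided in $O(2^{\varepsilon N})$ time. Indeed, Impagliazzo et al. (2001) prove this for 3-CNF formulas. Such a formula becomes sparse, with linear growth, if each occurrence gets its own variable and the copies of a variable are linked by a cycle of implications (Tovey 1984).

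The next lemma distributes a formula over $2K$ tours that share $O(N/K)$ nodes. Each tour has its own arcs, and convex weights prevent it from using the arcs of other tours. This device is inspired by the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978). The relays in the proof follow the three-stage networks of Clos (1953).

**Lemma 6.2** *Given a sparse formula $\varphi$ of size $N$ and a positive integer $K\le N^{1/5}$, one can compute in polynomial time a colored digraph that has a packing of size $2K$ if and only if $\varphi$ is satisfiable. It has $O(N/K)$ nodes, where the constant is independent of $K$.*

*Proof* **Splitting the formula.** Let $T$ consist of the *clause types* $0,\dots,K-1$ and the *variable types* $2K,\dots,3K-1$. Distribute the variables among the variable types, at most $\lceil N/K\rceil$ to each. Classify the clauses by the sequence of types of their variables. There are at most $3K^3$ classes, and we distribute each class as evenly as possible among the clause types.

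Every literal occurrence now *belongs* to one clause type and one variable type. The number of occurrences belonging to a given pair of types is at most
$$b:=\bigl\lceil 3\lceil N/K\rceil/K\bigr\rceil+9K^3=O(N/K^2).$$

For each $\delta\in\{K+1,\dots,3K-1\}$, create $b$ *channels* with *shift* $\delta$. Assign the occurrences belonging to clause type $\tau$ and variable type $\sigma$ to distinct channels with shift $\sigma-\tau$. A type and a shift determine the other type. Hence each channel carries at most one occurrence belonging to any given type.

Let $Q:=K^2$. Add empty channels with shift $K+1$, and number the channels $1,\dots,R$, so that channels 1 and $R$ are distinct and empty, $Q^2$ divides $R$, and $R=O(N/K)$. Let $\delta_j$ be the shift of channel $j$.

A vector $y\in\{0,1\}^R$ *selects* the occurrences on the channels $j$ with $y_j=1$. It is *good* for a clause type if it selects an occurrence in each clause of that type. It is *good* for a variable type if some assignment to the variables of that type makes all their selected occurrences true.

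We claim that $\varphi$ is satisfiable if and only if there are vectors $y^\tau$, good for the respective $\tau\in T$, such that
$$y^\tau_j\le y^\sigma_j\qquad\text{whenever }\sigma=\tau+\delta_j.\tag{5}$$
Since $\delta_j>K$, condition (5) only relates a clause type $\tau$ to a variable type $\sigma$. An occurrence on channel $j$ belongs to one of these two types exactly if it belongs to the other. Given a satisfying assignment, let $y^\tau_j=1$ exactly if channel $j$ carries a true occurrence belonging to $\tau$. These vectors are good and satisfy (5). Conversely, by (5), the assignments witnessing goodness for the variable types together satisfy every clause.

**Testing goodness locally.** For each type, order the channels so that 1 is first, $R$ is last, and the channels of each of its clauses or variables are consecutive. Then $y$ is good for the type if and only if there are bits $s_j$ satisfying the following *local conditions*.

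- On the channels of a clause of this type, $s_j$ is the disjunction of the $y$-values on the channels of that clause up to $j$. On its last channel, $s_j=1$.
- On the channels of a variable of this type, $s_j$ is constant. If $y_j=1$, the value $s_j$ makes the occurrence on channel $j$ true.

These can be written as conditions on single pairs $(y_j,s_j)$ and on two consecutive such pairs.

**Stations.** A *station* is a channel or a *relay*. Each station $X$ has two integer labels, $\mathrm{in}(X)$ and $\mathrm{out}(X)$. For channel $j$, both equal $j\bmod Q$. For each pair of labels in $\{-3K,\dots,Q+3K-1\}^2$, there are $2R/Q^2$ relays. In total, there are $2R(1+6/K)^2=2R+O(R/K)$ relays.

For each type $\tau$, we construct a sequence $\Pi_\tau$ of distinct stations by inserting two relays between any two consecutive channels in the order of $\tau$. We do this so that
$$\mathrm{in}(X')-\mathrm{out}(X)=\tau\qquad\text{for consecutive stations }X,X'\text{ of }\Pi_\tau.\tag{6}$$

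To this end, form a bipartite multigraph on two copies of $\{0,\dots,Q-1\}$, with an edge $(\mathrm{out}(j),\mathrm{in}(j'))$ for any two consecutive channels $j,j'$. Its maximum degree is at most $R/Q$. Color its edges properly with $R/Q$ colors, and merge the colors into classes $0,\dots,Q-1$ of $R/Q^2$ colors each. If the edge of $j,j'$ is in class $i$, insert relays with the label pairs
$$(\mathrm{out}(j)+\tau,\ i)\qquad\text{and}\qquad(i+\tau,\ \mathrm{in}(j')-\tau).$$
Each label pair is requested at most $R/Q^2$ times in each of the two roles, so distinct relays can be chosen. Equation (6) holds, and $\Pi_\tau$ misses only $O(R/K)$ relays.

**The digraph.** Create nodes $a_0,\dots,a_R$, $z_1,\dots,z_R$, and $a'$. The digraph has four parts.

1. A bundle with index set $T$ leads from $r$ to $a_0$. The first arc of lane $\tau$ has weight $\tau$.
2. For each $j$, two coupled bundles with index set $\{0,1\}$ lead from $a_{j-1}$ to $z_j$ and from $z_j$ to $a_j$. On the lanes with index 1, the arc entering $z_j$ has weight $\delta_j$ and the arc leaving $z_j$ has weight $-\delta_j$. Lane $y$ of the second bundle has an additional node of color $(j,1-y)$.
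3. Each station has four nodes, indexed by $(y,s)\in\{0,1\}^2$. Node $(y,s)$ of channel $j$ has color $(j,y)$. The four nodes of a relay share a new color. Arcs lead from $a_R$ to the nodes of channel 1, and from the nodes of channel $R$ to $a'$.

   For each segment $j,X,X',j'$ of $\Pi_\tau$ between consecutive channels, we add *arcs of type $\tau$*, of weight $3K\tau^2$. From $j$ to $X$ and from $X$ to $X'$, they join nodes with equal indices. From $X'$ to $j'$, they join $(y,s)$ to $(y',s')$ if these pairs satisfy all local conditions of $\tau$ involving only $j$ and $j'$. By (6), no arc receives two types.
4. A bundle with index set $T$, coupled with the bundle of part 1, leads from $a'$ to $r$. For each relay missed by $\Pi_\tau$, lane $\tau$ has an additional node of the color of that relay. Its last arc has weight $-\tau-9K(R-1)\tau^2$.

The number of nodes is $O(K^2)+O(R)+2K\cdot O(R/K)=O(N/K)$.

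**Correctness.** A tour traverses the four parts in order. It uses lanes with the same index $\tau$ in parts 1 and 4, and its lanes in part 2 define a vector $y$. The colors force it to visit, in part 3, exactly one node of each station of $\Pi_\tau$ and no other station. At channel $j$, this node has first index $y_j$.

So the tour uses $3(R-1)$ arcs between stations, starting at channel 1 and ending at channel $R$. Let $\sigma_1,\sigma_2,\dots$ be the types of these arcs. By (6), their sum is the sum of the in-labels of all visited stations except channel 1, minus the sum of the out-labels of all visited stations except channel $R$. This is independent of the order of the visits. It therefore equals $3(R-1)\tau$, as it does for $\Pi_\tau$. The weight of the tour is thus
$$3K\Bigl(\sum_i\sigma_i^2-3(R-1)\tau^2\Bigr)=3K\sum_i(\sigma_i-\tau)^2.$$

A timed tour has weight at most zero. Hence all $\sigma_i$ equal $\tau$, the tour follows $\Pi_\tau$, and $y$ is good for $\tau$. Its weight is then exactly zero, so its time at each node is the weight up to that node. Conversely, every vector that is good for $\tau$ gives such a timed tour.

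Two timed tours with the same $\tau$ collide at $a_0$. So a packing of size $2K$ contains one tour of each type. At all non-root nodes other than the $z_j$, a tour of type $\tau$ has a time congruent to $\tau$ modulo $3K$. Different types cannot collide there.

Node $z_j$ has the same position on all tours, and the time there is $\tau+\delta_jy_j$. Thus tours of types $\tau<\sigma$ collide at $z_j$ exactly if $\sigma=\tau+\delta_j$, $y^\tau_j=1$, and $y^\sigma_j=0$. A packing of size $2K$ therefore exists if and only if there are good vectors satisfying (5). ∎

*Proof of Theorem 6.1* Fix $m=4K$. Lemma 6.2 and Proposition 5.3 turn a sparse formula of size $N\ge K^5$ into an equivalent instance with $m$ machines and $gm\le cN$, where $c$ is an absolute constant. With $\gamma:=\varepsilon/(2c)$, an algorithm as in the theorem would decide satisfiability in $2^{\varepsilon N/2}N^{O(1)}$ time. This contradicts ETH. ∎

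## 7 Open questions

For vertices with many jobs, a factor of order $\log m$ remains between the exponents in Theorems 4.1 and 6.1. Is ROS-UET always solvable in $2^{O(gm)}+O(mn)$ time? We have also made no attempt to minimize the constant $g_0$ in Theorem 5.1. In particular, our results do not settle the case of two vertices and arbitrarily many machines.

## References

Alon N (1999) Combinatorial Nullstellensatz. Combin Probab Comput 8:7–29

Averbakh I, Berman O, Chernykh I (2006) The routing open-shop problem on a network: complexity and approximation. Eur J Oper Res 173:531–539

Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. Proc Natl Acad Sci USA 32:331–332

Bellman R (1962) Dynamic programming treatment of the travelling salesman problem. J ACM 9:61–63

van Bevern R, Pyatkin AV (2016) A fixed-parameter algorithm for a routing open shop problem: unit processing times, few machines and locations. arXiv:1603.01191

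van Bevern R, Pyatkin AV, Sevastyanov SV (2019) An algorithm with parameterized complexity of constructing the optimal schedule for the routing open shop problem with unit execution times. Sib Electron Math Rep 16:42–84

Brucker P, Jurisch B, Jurisch M (1993) Open shop problems with unit time operations. Z Oper Res 37:59–73

Clos C (1953) A study of non-blocking switching networks. Bell Syst Tech J 32:406–424

Golovachev MO, Pyatkin AV (2020) On a routing open shop problem on two nodes with unit processing times. J Appl Ind Math 14:470–479

Gonzalez T, Sahni S (1976) Open shop scheduling to minimize finish time. J ACM 23:665–679

Gottesman D, Irani S (2009) The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419

Held M, Karp RM (1962) A dynamic programming approach to sequencing problems. J SIAM 10:196–210

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? J Comput Syst Sci 63:512–530

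Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of Computer Computations, Plenum, pp 85–103

König D (1916) Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. Math Ann 77:453–465

Mahaney SR (1982) Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis. J Comput Syst Sci 25:130–143

Mnich M, van Bevern R (2018) Parameterized complexity of machine scheduling: 15 open problems. Comput Oper Res 100:254–261

Noon CE, Bean JC (1993) An efficient transformation of the generalized traveling salesman problem. INFOR 31:39–44

Ruzsa IZ, Szemerédi E (1978) Triple systems with no six points carrying three triangles. Colloq Math Soc János Bolyai 18:939–945

Tovey CA (1984) A simplified NP-complete satisfiability problem. Discrete Appl Math 8:85–89

## Appendix A. Realizing timed tours in undirected networks

Here we prove Proposition 5.3. The construction combines the cluster cycles of Noon and Bean (1993) with the reduction of Karp (1972) from directed to undirected Hamiltonian cycles. We choose the lengths so that arrival times are controlled as well, and so that machines travelling in opposite directions never conflict.

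*Proof of Proposition 5.3* **Construction.** Let
$$g:=3\nu+1,\qquad W:=1+\sum_{\text{arcs }a}|w(a)|,\qquad \ell:=8W,\qquad s:=4W,$$
$$\Lambda:=4g^2\ell,\qquad L:=(C+1)\Lambda+s-1.$$
Every timed tour has $|\theta_i|<W$. Indeed, $\theta_i$ is at least the weight of the tour up to $p_i$, and at most the negative of its remaining weight.

For a color with $k$ nodes, create a *ring*: a cycle of $3k$ vertices that lists three consecutive vertices $p^{\rm out},p^{\rm in},p^0$ for each node $p$ of the color. Each ring vertex contains one job, and each ring edge has length $\ell-1$. Put $\rho:=(3k-1)\ell/2$ for this ring, and write $\rho(p)$ for the value of the ring of $p$.

The depot contains no job. Let $r^{\rm in}=r^{\rm out}=v^*$ and $\rho(r)=0$. For each arc $(p,q)$, add a *long edge* $\{p^{\rm out},q^{\rm in}\}$ of length
$$\Lambda-1+w(p,q)-\rho(p)-\rho(q),$$
increased by $s$ if $p=r$. This length is at least $\Lambda-2g\ell>0$. To ensure connectivity, join all remaining pairs of vertices by edges of length $L+1$. With $m:=2\mu$, the first two claims of the proposition hold.

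**From a packing to a schedule.** For each timed tour in a packing of size $\mu$, a *forward machine* visits the rings in the order of the tour. It enters the $i$-th ring at $p_i^{\rm in}$, passes all vertices of the ring, and leaves at $p_i^{\rm out}$. After $j$ ring edges, it starts a job at time
$$i\Lambda+s-1-\rho(p_i)+j\ell+\theta_i.\tag{7}$$
The last job in this ring starts at $i\Lambda+s-1+\rho(p_i)+\theta_i$. Substituting the edge lengths shows that the inequalities of Definition 5.2 imply (1).

All forward machines traverse a ring in the same direction. For a given vertex, the value (7) determines $i$, $j$, and $\theta_i$, because $0\le j<g$ and $|\theta_i|<W$. The vertex and $j$ in turn determine $p_i$. So two forward machines could use a job simultaneously only if their tours collided.

For each forward machine, add a *backward machine* by replacing each start time $t$ with $L-1-t$. Distances are symmetric, so the backward machines satisfy (1) and do not conflict with each other.

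Both $\Lambda$ and $2\rho$ are multiples of $\ell$. Thus, in a ring with value $\rho$, forward start times are congruent to $s-1-\rho+\theta$ modulo $\ell$, and backward start times are congruent to $-1-\rho-\theta'$, where $|\theta|,|\theta'|<W$. The difference $s+\theta+\theta'$ lies strictly between $2W$ and $6W$, so it is not divisible by $\ell$. Hence the schedule for all $2\mu$ machines is feasible with makespan at most $L$.

**From a schedule to a packing.** In a feasible schedule with makespan at most $L$, each machine follows a closed walk through all vertices of length at most $L-n$. This walk uses only ring edges and long edges. Since $C+2\le g$, we have $(C+2)(\Lambda-2g\ell)>L$, so it uses at most $C+1$ long edges.

The walk visits the depot and $C$ rings. It therefore uses exactly $C+1$ long edges and enters each ring exactly once. These long edges are distinct because $C\ge2$.

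In a ring with $3k$ vertices, the walk uses at least $3k-1$ edges. Let $e$ be its total number of ring edges beyond these minima. Its ring edges then have total length $2\sum\rho-(n-C)+e(\ell-1)$, where the sum is over all rings. Its long edges have total length greater than $(C+1)(\Lambda-1)-2\sum\rho-W$. So the length of the walk plus $n$ exceeds
$$(C+1)\Lambda-1-W+e(\ell-1)=L-5W+e(8W-1).$$
It follows that $e=0$.

The walk thus traverses each ring along a Hamiltonian path of that ring. The ends of this path are adjacent on the ring and incident to long edges. They must be $p^{\rm in}$ and $p^{\rm out}$ for the same node $p$.

Long edges between rings join out-vertices to in-vertices. Hence a machine enters either all rings at in-vertices or all rings at out-vertices. Reversing time exchanges the two cases, so we may assume that at least $\mu$ machines are of the first kind.

Each of these machines follows a tour $r,p_1,\dots,p_C,r$ of $\Gamma$. Define $\theta_i$ by equating its start time in $p_i^{\rm in}$ with (7) for $j=0$, and put $\theta_0=\theta_{C+1}=0$. The travel and processing times along its walk, together with the bound $L$, give $\theta_i\ge\theta_{i-1}+w(p_{i-1},p_i)$ for $1\le i\le C+1$.

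If two of these timed tours collided at $p_i$, two machines would process the job in $p_i^{\rm in}$ simultaneously. So $\Gamma$ has a packing of size $\mu$. ∎
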